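# A sharp criterion for unique continuation, and boundary controllability, for weakly degenerate parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector-valued solutions of $|v_t-(av_x)_x|\le b|av_x|+c|v|$ on $(0,1)\times(0,T)$ whose flux $av_x$ is continuous in $x$ with values in $L^2(0,T)$. Here $a=a(x)$ is any positive measurable function with $1/a\in L^1(0,1)$, and $b(x),c(x)\ge0$ are integrable away from $x=0$. We prove that zero Cauchy data at $x=0$ force every such solution to vanish if and only if $b(x)+c(x)\int_0^x1/a$ is integrable. The proof rests on a Carleman estimate with sources in $L^1_xL^2_t$ which needs no regularity of $a$. Under the same integral condition we obtain Hölder stability for the lateral Cauchy problem. We also obtain approximate and null controllability from $x=0$ for the dual systems, which have scalar diffusion $a$ and time-dependent lower order terms.

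**Keywords:** degenerate parabolic equations; unique continuation; boundary controllability; Carleman estimate; singular coefficients

**AMS Subject Classifications:** 35K65; 35B60; 93B05; 93B07

## 1. Introduction

Diffusion coefficients that vanish at the boundary occur in models of boundary layers and of population genetics. We are concerned with how much of a solution can be recovered, or controlled, from the point of degeneracy.

For the model operator $\partial_t-\partial_x(x^\alpha\partial_x)$ on $Q=(0,1)\times(0,T)$, interior controllability was obtained through Carleman estimates in [1, 4]. The degenerate endpoint was treated by Cannarsa, Tort and Yamamoto [6]. For $0<\alpha<1$, they showed that a strong solution of $v_t+(x^\alpha v_x)_x=0$ with Dirichlet conditions is zero if its flux $x^\alpha v_x$ vanishes at $x=0$. From this they deduced approximate controllability.

Spectral methods have since given much more for coefficients independent of time. Gueye [9] proved null controllability from the degenerate endpoint. Its cost was estimated in [5], and an inverse square potential was added in [3]. Alessandrini and Escauriaza [2] treated measurable uniformly parabolic equations. Martin, Rosier and Rouchon [14] reached scalar equations with integrable lower order coefficients, assuming a one-sided bound on the potential and the integrability of $1/a$ and of a positive power of $a$.

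These methods do not apply to differential inequalities or to lower order terms that are rough in time. The usual tool is then a Carleman estimate [8], and the available ones ask for regularity of the principal part. Le Rousseau [13] needs a nondegenerate coefficient of bounded variation. Koch and Tataru [12] allow unbounded lower order terms, but need a uniformly parabolic, essentially Lipschitz principal part. Zhu [17] recently obtained interior observability from measurable sets by a different method, for $a=1$ and real bounded potentials $c(x,t)$.

Closest to our subject is the work of Shao and Vergara [16]. They prove unique continuation from the boundary, in any dimension, for heat operators with a potential $\sigma/d^2$, $-3/4<\sigma<1/4$, where $d$ is the distance to the boundary. They allow a $C^1$ drift and a further potential of size $O(1/d)$. The weakly degenerate model corresponds to $0<\sigma<1/4$, whereas the companion null controllability theorem [7] requires $\sigma<0$.

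In this paper we determine exactly which bounds on the lower order terms, depending on $x$ alone, are compatible with unique continuation. We consider
$$Pv:=v_t-(a(x)v_x)_x,\qquad a:(0,1)\to(0,\infty)\ \text{measurable},\qquad 1/a\in L^1(0,1).\tag{1.1}$$
Thus $a$ may be discontinuous, unbounded, and degenerate at a dense set of points. Given nonnegative $b,c\in L^1_{\rm loc}((0,1])$, we study $\mathbb C^n$-valued solutions of
$$|Pv|\le b(x)|av_x|+c(x)|v|\quad\text{in }Q.\tag{1.2}$$
Reversing time covers the backward operator of [6]. Our main result (Theorem 3.1) concerns solutions with flux in $C([0,1];L^2(0,T))$. It states that $v(0,\cdot)=(av_x)(0,\cdot)=0$ implies $v\equiv0$ for all of them **if and only if**
$$\int_0^1\big(b(x)+c(x)y(x)\big)\,dx<\infty,\qquad\text{where } y(x):=\int_0^x\frac{dx'}{a(x')}.\tag{1.3}$$
No condition is imposed at $x=1$, and uniqueness comes with a Hölder stability estimate. To our knowledge, the criterion is new already for $a=x^\alpha$.

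Under (1.3) we then consider the system
$$\begin{cases}u_t-(au_x+aBu)_x+Du=0&\text{in }Q,\\ u(0,t)=g(t),\quad u(1,t)=0&t\in(0,T),\\ u(x,0)=u_0(x)&x\in(0,1),\end{cases}\tag{1.4}$$
with measurable $n\times n$ matrices satisfying $|B(x,t)|\le b(x)$ and $|D(x,t)|\le c(x)$. We prove approximate controllability in the dual of the energy space, and in $L^2$ when $\sqrt a\,b\in L^2$ (Theorem 4.2). We also prove null controllability in any time, with cost $Ce^{C/T^2}$ in general and $Ce^{C/T}$ when $b,c\in L^2$ (Theorem 4.3).

Our weight is the modulus of a solution of $(a\psi')'=i\omega(x)\psi$, with $\omega$ decreasing. This choice gives a Carleman identity in which $a$ is never differentiated. Several ingredients are borrowed. The change of unknown is a variant of the amplitude–phase substitutions of Sturm–Liouville theory, where conditions like (1.3) are classical [11]. Solving each frequency in the direction in which the weight is favourable is familiar from $L^p$ Carleman estimates such as [12]. The passage to observability is the telescoping argument of Miller [15].

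Section 2 contains the Carleman estimate, Section 3 the unique continuation theorem, and Section 4 the applications to control.

## 2. A Carleman estimate with weight functions that solve a complex equation

We first fix notation. Put $r=1/a$ and $A=y(1)$, and let $\langle\cdot,\cdot\rangle$ be the real part of the Hermitian product of $\mathbb C^n$. Unless stated otherwise, constants $C$ depend only on $a,b,c$.

For an open time interval $I$, let $\mathcal X(I)$ be the space of functions
$$v(x,t)=\int_0^x r(x')p(x',t)\,dx',\qquad p\in C([0,1];L^2(I)),$$
with norm $\|v\|_{\mathcal X(I)}=\max_x\|p(x)\|$. Here and below, $\|\cdot\|$ is the $L^2$ norm in time and $p=av_x$ is the flux of $v$. The condition $v(0,\cdot)=0$ is part of the definition. We also set $\mathcal F(I)=L^1(0,1;L^2(I))$.

The expression $Pv=v_t-p_x$ is a distribution, assumed in (1.2) to be locally integrable. Since $\|v(x)\|\le y(x)\|v\|_{\mathcal X(I)}$, conditions (1.2) and (1.3) give $Pv\in\mathcal F(I)$. Then $p\in W^{1,1}(0,1;H^{-1}(I))$, which justifies the Leibniz rules used below.

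**Example 2.1.** Let $a=x^\alpha$ with $0\le\alpha<1$. The solutions considered in [6] have $p\in L^2(0,T;H^1(0,1))$, so they belong to $\mathcal X(0,T)$. For the inequality $|Pv|\le\beta(x)|v_x|+c(x)|v|$, condition (1.3) reads
$$\int_0^1\big(x^{-\alpha}\beta+x^{1-\alpha}c\big)\,dx<\infty.$$
It holds for bounded $\beta$ and $c$. For $\beta=x^{\alpha-1}\log^{-q}(e/x)$ and $c=x^{\alpha-2}\log^{-q}(e/x)$, it holds exactly when $q>1$.

We shall need a comparison principle for the scalar system
$$u'=\lambda_1p,\qquad p'=i\lambda_2u,\qquad 0\le\lambda_1,\lambda_2\in L^1(x_0,x_1).\tag{2.1}$$
The vector $Y=(|u|^2,\operatorname{Re}p\bar u,|p|^2,\operatorname{Im}p\bar u)$ satisfies
$$Y_1'=2\lambda_1Y_2,\quad Y_2'=\lambda_1Y_3,\quad Y_3'=2\lambda_2Y_4,\quad Y_4'=\lambda_2Y_1.\tag{2.2}$$
Let $\Sigma$ be the closed first quadrant of $\mathbb C$.

**Lemma 2.2.** *Let $(u,p)$ solve (2.1), with $(p\bar u)(x_0)\in\Sigma$.*

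*(i) Each $Y_j$ is nonnegative and nondecreasing.*

*(ii) Let $(\tilde u,\tilde p)$ solve (2.1) with coefficients $0\le\tilde\lambda_j\le\lambda_j$. If $|\tilde u|\le|u|$ and $|\tilde p|\le|p|$ at $x_0$, then $|\tilde u|\le\sqrt2|u|$ and $|\tilde p|\le\sqrt2|p|$ on $[x_0,x_1]$.*

*Proof.* By the Picard series, the solution of (2.2) with nonnegative data is nonnegative and increases with the data and the coefficients. This gives (i). For (ii), split $(\tilde u,\tilde p)$ into the solutions with data $(\tilde u(x_0),0)$ and $(0,\tilde p(x_0))$. Their vectors satisfy $Y^{(1)}+Y^{(2)}\le Y$ at $x_0$, hence everywhere. It remains to use $|z_1+z_2|^2\le2|z_1|^2+2|z_2|^2$. ∎

### 2.1. Statement of the estimate

Fix a positive function $\gamma_0$ with $\int_0^1\gamma_0\le1$, and put $\varepsilon=1/(2A+8)$. For $s\ge1$, define scalar functions $\psi,\chi,\omega$ by
$$\psi'=r\chi,\qquad\chi'=i\omega\psi,\qquad\omega'=-s^2\gamma,\qquad(\psi,\chi,\omega)(0)=(1,(1+i)s,3s^2),\tag{2.3}$$
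where
$$R=|\psi|,\qquad S=|\chi|,\qquad J=\operatorname{Im}\chi\bar\psi,\qquad\gamma=\gamma_0+\frac{\varepsilon\,\omega R^2}{sJ}.$$
We write $m=\chi/\psi=m_1+im_2$, so that $J=m_2R^2$.

**Lemma 2.3.** *Problem (2.3) has a solution on $[0,1]$. The functions $R,S,J$ are nondecreasing and lie between $1$ and $e^{Cs}$, and*
$$s^2\le\omega\le3s^2,\qquad\int_0^1\gamma\le2,\qquad\gamma\ge\gamma_0+\varepsilon sR^2/J.\tag{2.4}$$
*For $x_1<x_2$,*
$$\frac{S(x_1)^2}{S(x_2)^2}+\frac{J(x_1)}{J(x_2)}\le Cs^6\exp\Big(-s\int_{x_1}^{x_2}\sqrt r\Big).\tag{2.5}$$
*Moreover,*
$$\max_{[0,1]}\frac{R^2+S^2}{s^2J}\to0\quad\text{as }s\to\infty.\tag{2.6}$$

*Proof.* The Carathéodory system (2.3) is locally solvable in the region $J>0$, $\omega>0$. There $\omega$ decreases and $J'=\omega R^2$, so $J\ge s$. From $(R+S/s)'\le s(r+3)(R+S/s)$ we get $R+S/s\le e^{(A+4)s}$. Since $J\le RS$,
$$\int_0^x\gamma\le1+\frac\varepsilon s\log\frac{J(x)}s\le2.$$
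Hence $\omega\ge s^2$, the solution extends to $[0,1]$, and (2.4) holds. Monotonicity follows from Lemma 2.2.

Let $Y$ be the vector associated with $(\psi,\chi)$, so that $Y(0)=(1,s,2s^2,s)$. Integrating (2.2) and using monotonicity gives
$$Y_1\le CY_2,\qquad Y_2\le CY_3,\qquad Y_3\le8s^2Y_4,\qquad Y_4\le4s^2Y_1.$$
Thus $Y_j\le Cs^4Y_k$ for all $j,k$. By the arithmetic–geometric mean inequality,
$$\big(\log(Y_1Y_2Y_3Y_4)\big)'\ge4(4r^2\omega^2)^{1/4}\ge4s\sqrt r.$$
These two facts imply (2.5). Finally, $R^2\le CS^2$ and
$$\frac{S(x)^2}{s^2J(x)}\le\frac2s+6\int_0^x\frac{J(x')}{J(x)}\,dx'.$$
The part $x'>x-\delta$ of the integral is at most $\delta$. The rest tends to zero uniformly by (2.5), because $\min_{\delta\le x\le1}\int_{x-\delta}^x\sqrt r>0$. This proves (2.6). ∎

Our Carleman estimate is the following.

**Theorem 2.4.** *Let $v\in\mathcal X(\mathbb R)$ satisfy $v(1,\cdot)=0$ and $Pv=f_1+f_2$, with $f_1\in\mathcal F(\mathbb R)$ and $f_2\in L^2((0,1)\times\mathbb R)$. Set*
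$$N(x)^2=\frac{\|v(x)\|^2}{R(x)^2}+\frac{\|p(x)\|^2}{S(x)^2}.$$
*There is an absolute constant $C_0$ such that, for all $s\ge1$,*
$$\int_0^1\gamma N^2\,dx\le C_0\bigg[\frac{\|p(0)\|^2}{s^2}+\Big(\int_0^1\frac{\|f_1\|}{S}\,dx\Big)^2+\int_0^1\frac{\|f_2\|^2}{s^2J}\,dx\bigg].\tag{2.7}$$

Before proving it, we derive the version used later, which includes lower order terms and is local in time.

**Corollary 2.5.** *Assume (1.3). One can choose $\gamma_0$ and positive constants $\varepsilon_0,s_0,C$ with the following property. Let $I=(t_0,t_1)$ and $I_h=(t_0+h,t_1-h)\neq\emptyset$. Let $v\in\mathcal X(I)$ satisfy $v(1,\cdot)=0$ and*
$$|Pv|\le b|p|+c|v|+|F|,\qquad F\in\mathcal F(I).$$
*If $s\ge s_0$ and $\sigma:=\varepsilon_0s^{3/2}\ge1/h$, then*
$$\max_x\frac{\|v(x)\|_{L^2(I_h)}}{S(x)}\le C\Big(\|p(0)\|+\int_0^1\frac{\|F\|}S\,dx+\sigma e^{-\sigma h}\|v\|_{L^2((0,1)\times I)}\Big).\tag{2.8}$$

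*Proof.* Given $\delta>0$, put $b_1=(b-L)_+$, $c_1=(c-L)_+$ and $q=b_1+r\int_x^1c_1$. By (1.3), we can take $L$ so large that
$$\int_0^1q=\int_0^1(b_1+c_1y)\le\delta.$$
Choose $\gamma_0=\frac13(1+r/A+q/\delta)$.

The function $k(t)=(e^{-\sigma\operatorname{dist}(t,I_h)}-e^{-\sigma h})_+$ vanishes outside $I$, exceeds $1/2$ on $I_h$, and satisfies $|k'|\le\sigma k+\sigma e^{-\sigma h}$. We may therefore write $P(kv)=f_1+f_2$, with
$$|f_1|\le b_1|kp|+c_1|kv|+|F|+\sigma e^{-\sigma h}|v|,\qquad|f_2|\le L|kp|+(L+\sigma)|kv|.$$
Let $N$ correspond to $kv$. Since $S$ is nondecreasing,
$$\frac{\|kv(x)\|}{S(x)}\le\int_0^xrN.\tag{2.9}$$
By Fubini's theorem, it follows that
$$\Big(\int_0^1\frac{b_1\|kp\|+c_1\|kv\|}S\Big)^2\le\Big(\int_0^1qN\Big)^2\le3\delta^2\int_0^1\gamma N^2.$$
By (2.4), (2.6) and $\gamma\ge1/3$,
$$\frac{\|f_2\|^2}{s^2J}\le\Big(4L^2\frac{R^2+S^2}{s^2J}+2\varepsilon_0^2\frac{sR^2}J\Big)N^2\le\Big(o(1)+\frac{2\varepsilon_0^2}\varepsilon\Big)\gamma N^2\quad\text{as }s\to\infty.$$
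Fix $\delta$ and $\varepsilon_0$ small, and then $s_0$ large. Both contributions are absorbed by the left-hand side of (2.7). Since $(\int rN)^2\le3A^2\int\gamma N^2$, estimate (2.8) now follows from (2.9). ∎

### 2.2. Proof of Theorem 2.4

The source $f_2$ is handled by a pointwise identity. We allow the weight to depend on time, as this will be useful in Section 4.

**Lemma 2.6.** *On a rectangle, let $\Psi$ be a nonvanishing scalar solution of*
$$\Psi_t+i\omega\Psi=(a\Psi_x)_x\tag{2.10}$$
*such that $M=M_1+iM_2:=a\Psi_x/\Psi$ has $M_2>0$. Suppose that $\Psi,a\Psi_x,v$ and $p=av_x$ are smooth in $t$ with values in $W^{1,1}$. Write $\Psi=\varrho e^{i\theta}$ with $\varrho>0$, and set*
$$\Omega=\omega+\theta_t,\qquad w=\frac v\varrho,\qquad z=\frac{p-M_1v}{M_2\varrho},\qquad E=2\langle z,w_t\rangle-\Omega(|w|^2+|z|^2).$$
*Then $|p|^2\le\varrho^2|M|^2(|w|^2+|z|^2)$ and*
$$E_x-\partial_t\big[\theta_x(|z|^2-|w|^2)\big]\ge s^2\gamma(|w|^2+|z|^2)-\frac{|Pv|^2}{2M_2\varrho^2}.\tag{2.11}$$

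*Proof.* The first claim follows from $p=\varrho(M_1w+M_2z)$. We have
$$\varrho_x=rM_1\varrho,\qquad\theta_x=rM_2,\qquad M_x=\varrho_t/\varrho+i\Omega-rM^2.$$
Hence $w_x=\theta_xz$, $(M_2\varrho^2)_x=\Omega\varrho^2$, and
$$(M_2\varrho^2z)_x=\big(\varrho(p-M_1v)\big)_x=\varrho^2w_t-\varrho Pv-M_2\varrho^2\theta_xw.$$
With $Z=w_t-\Omega z$, this gives $z_x=-\theta_xw+(Z-Pv/\varrho)/M_2$. Therefore
$$\begin{aligned}E_x&=2\langle z_x,Z\rangle+2\langle z,(\theta_xz)_t\rangle-2\Omega\theta_x\langle w,z\rangle-(\omega'+\theta_{xt})(|w|^2+|z|^2)\\&=\partial_t\big[\theta_x(|z|^2-|w|^2)\big]-\omega'(|w|^2+|z|^2)+\frac2{M_2}\big(|Z|^2-\langle Pv/\varrho,Z\rangle\big).\end{aligned}$$
Completing the square in $Z$ yields (2.11). ∎

The source $f_1$ is removed one time frequency at a time. Fix $\xi\ge0$ and consider
$$u'=rp,\qquad p'=i\xi u-f,\qquad f\in L^1(0,1).\tag{2.12}$$
For a pair $(u,p)$, put $\nu=(|u|^2/R^2+|p|^2/S^2)^{1/2}$. Define $x_*=1$ if $\xi\le\omega(1)$, $x_*=0$ if $\xi\ge\omega(0)$, and $x_*=\omega^{-1}(\xi)$ otherwise.

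**Lemma 2.7.** *Let $d\in\mathbb C^n$.*

*(i) On $[0,x_*]$, the solution of (2.12) with $(u,p)(0)=(0,d)$ satisfies*
$$\nu\le2\Big(\frac{|d|}{S(0)}+\int_0^{x_*}\frac{|f|}S\Big).$$

*(ii) If $x_*<1$, then (2.12) has a solution on $[x_*,1]$ with $(p-mu)(x_*)=d$, $u(1)=0$, and*
$$\nu\le26\Big(\frac{|d|}{S(x_*)}+\int_{x_*}^1\frac{|f|}S\Big).$$

*Proof.* (i) We have $\xi\le\omega$ on $(0,x_*)$. Use Lemma 2.2 to compare the homogeneous solution having data $(0,1)$ at $x'$ with $(\psi,\chi)/S(x')$. The former satisfies $\nu\le2/S(x')$ on $[x',x_*]$, and Duhamel's formula gives the claim.

(ii) On $[x_*,1]$ we have $\xi\ge\omega$. Let $(u_-,p_-)$ and $(u_+,p_+)$ be the scalar homogeneous solutions with
$$(u_-,p_-)(x_*)=(\psi,\chi)(x_*),\qquad(u_+,p_+)(1)=(0,-1).$$
By Lemma 2.2, $p_-\bar u_-\in\Sigma$ and $|u_-|,|p_-|$ are nondecreasing. By the same lemma after reflection, $-p_+\bar u_+\in\Sigma$ and $|u_+|,|p_+|$ are nonincreasing. Two elements of $\Sigma$ have nonnegative real scalar product, so the constant Wronskian $W=p_-u_+-u_-p_+=u_-(1)\ne0$ satisfies
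$$|W|^2\ge|p_-u_+|^2+|u_-p_+|^2.\tag{2.13}$$
Define
$$G(x,x')=\frac1W\begin{cases}u_+(x')\,(u_-,p_-)(x),&x<x',\\ u_-(x')\,(u_+,p_+)(x),&x>x'.\end{cases}\tag{2.14}$$
The required solution is $\int_{x_*}^1G(\cdot,x')f(x')\,dx'-G(\cdot,x_*)d$. It suffices to show that $G(\cdot,x')$ has $\nu\le26/S(x')$.

Put $\rho_1=|u_-|/R$, $\rho_2=|p_-|/S$, and
$$e=(RS)(x_*)+\int_{x_*}^x(rS^2+\omega R^2),\qquad e_-=(RS)(x_*)+\int_{x_*}^x(r|p_-|^2+\xi|u_-|^2).$$
For $\zeta\in\Sigma$ we have $|\zeta|\le\operatorname{Re}\zeta+\operatorname{Im}\zeta\le\sqrt2|\zeta|$. Thus (2.2) gives $e\le\sqrt2RS$ and $e_-\le\sqrt2|u_-p_-|$. Now integrate
$$(\chi u_-)'=r\chi p_-+i\omega\psi u_-,\qquad(\psi p_-)'=r\chi p_-+i\xi\psi u_-.$$
Since $s^2\le\omega\le\xi$, the Cauchy–Schwarz inequality gives $|\chi u_-|^2\le ee_-$ and $|\psi p_-|^2\le\xi s^{-2}ee_-$. With $\kappa=\xi/\omega(x_*)\ge1$, we obtain
$$\rho_1\le2\rho_2,\qquad\rho_2\le6\kappa\rho_1.\tag{2.15}$$

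The pair $(\kappa u_-,p_-)$ solves (2.1) with $\lambda_1=\kappa r\ge r$ and $\lambda_2=\omega(x_*)\ge\omega$. By (2.15), at any point $x$ its components dominate those of $\frac16\rho_2(x)(\psi,\chi)$ in modulus. Lemma 2.2 then gives $\rho_2(x)\le6\sqrt2\,\rho_2(x')$ for $x<x'$. For such $x$, (2.13) and (2.15) show that $G(\cdot,x')$ has
$$\nu(x)\le\frac{3\rho_2(x)}{|p_-(x')|}\le\frac{18\sqrt2}{S(x')}.$$
For $x>x'$, its $\nu$ is nonincreasing. By (2.13) and (2.15), it is at most
$$\frac{|u_-(x')|}{|p_-(x')|R(x')}+\frac1{S(x')}\le\frac3{S(x')}.\qquad∎$$

We can now prove Theorem 2.4. Take the Fourier transform in time. For almost every $\xi$, the pair $(\hat v,\hat p)$ solves (2.12) with $f=\hat f_1+\hat f_2$, and $\hat v$ vanishes at both endpoints. By complex conjugation we may assume $\xi\ge0$.

Define $(u_1,p_1)$ on $[0,x_*]$ by Lemma 2.7(i), with $f=\hat f_1$ and $d=\hat p(0)$. If $x_*<1$, continue it by Lemma 2.7(ii), with the same source and with $d$ chosen so that $p_1-mu_1$ is continuous at $x_*$. Since $|p_1-mu_1|/S\le\sqrt2\,\nu_1$, we have, with an absolute constant,
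$$\sup_{[0,1]}\nu_1\le C\Big(\frac{|\hat p(0)|}s+\int_0^1\frac{|\hat f_1|}S\Big).\tag{2.16}$$

On each side of $x_*$, the remainder $(u_2,p_2)=(\hat v-u_1,\hat p-p_1)$ solves (2.12) with source $\hat f_2$. Apply Lemma 2.6 to $u_2e^{i\xi t}$ with $\Psi=\psi$. The time derivative in (2.11) vanishes, and
$$E=(\xi-\omega)(|w|^2+|z|^2)-\xi|z-iw|^2,\qquad|z-iw|=\frac{|p_2-mu_2|}{m_2R}.$$
In particular, $\xi|z-iw|^2$ has a single value $E_*\ge0$ at $x_*$, and $E_*=0$ if $x_*=0$.

- If $x_*>0$, then $E(0)=0$ and $E(x_*^-)\le-E_*$.
- If $x_*<1$, then $E(x_*^+)\ge-E_*$ and $E(1)=-\omega|z|^2\le0$.

In every case, the integrals of $E_x$ over $(0,x_*)$ and $(x_*,1)$ have nonpositive sum. Since $\nu_2^2\le2(|w|^2+|z|^2)$, inequality (2.11) gives
$$\int_0^1\gamma\nu_2^2\le\int_0^1\frac{|\hat f_2|^2}{s^2J}.$$
Combine this with (2.16) and $\int\gamma\le2$, and integrate in $\xi$. Minkowski's inequality and Plancherel's theorem yield (2.7). ∎

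## 3. A necessary and sufficient condition for unique continuation

We now prove the main result.

**Theorem 3.1.** *Let $a$ satisfy (1.1), let $0\le b,c\in L^1_{\rm loc}((0,1])$, and let $T>0$. The following statements are equivalent.*

*(i) Condition (1.3) holds.*

*(ii) Every $v\in\mathcal X(0,T)$ which satisfies (1.2) and $(av_x)(0,\cdot)=0$ vanishes in $Q$.*

*When they hold, for any $x_1\in(0,1)$ and $h\in(0,T/2)$ there are $C>0$ and $\vartheta\in(0,1)$, depending also on $x_1,h,T$, such that every solution $v\in\mathcal X(0,T)$ of (1.2) satisfies*
$$\max_{x\le x_1}\|v(x)\|_{L^2(h,T-h)}\le C\,\|(av_x)(0,\cdot)\|_{L^2(0,T)}^{\vartheta}\,\|v\|_{\mathcal X(0,T)}^{1-\vartheta}.\tag{3.1}$$

*Proof.* Assume (1.3). We prove (3.1), which implies (ii).

Fix $x_2\in(x_1,1)$ and $0\le j\in C_c^\infty(x_2,1)$ with $\int rj=1$. The cutoff $\eta(x)=\int_x^1rj$ equals $1$ on $[0,x_2]$ and vanishes at $1$. The function $\eta v$ belongs to $\mathcal X(0,T)$, has flux $\eta p-jv$, and satisfies
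$$P(\eta v)=\eta Pv+2rjp+j'v.$$
Thus Corollary 2.5 applies to $\eta v$, with $F=2rj|p|+(bj+|j'|)|v|$. This function is supported in $x\ge x_2$, and $\|F\|_{\mathcal F}\le C\|v\|_{\mathcal X}$. For large $s$, the left-hand side of (3.1) is therefore at most
$$CS(x_1)\Big(\|p(0)\|+\Big(\frac1{S(x_2)}+\sigma e^{-\sigma h}\Big)\|v\|_{\mathcal X}\Big).$$
By Lemma 2.3 and $\sigma=\varepsilon_0s^{3/2}$, there are positive constants $C_1,\delta,s_1$ such that this is bounded by
$$e^{C_1s}\|p(0)\|+e^{-\delta s}\|v\|_{\mathcal X}\qquad\text{for all }s\ge s_1.$$
If $p(0)=0$, let $s\to\infty$. Otherwise, choose $s$ so that the two terms are equal. If this value is at least $s_1$, we get (3.1) with $\vartheta=\delta/(C_1+\delta)$. If not, then $\|v\|_{\mathcal X}\le C\|p(0)\|$, and (3.1) follows from $\|v(x)\|\le A\|v\|_{\mathcal X}$.

Conversely, suppose that (1.3) fails. We construct a scalar stationary counterexample to (ii). If $\int b=\infty$, take
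$$p(x)=\exp\Big(-\int_x^1b\Big),\qquad v(x)=\int_0^xrp.$$
Then $p(0)=0$, $Pv=-bp$ and $v\not\equiv0$.

Suppose instead that $\int cy=\infty$. For $k\ge2$, solve $v'=rp$, $p'=cv$ on $[1/k,1]$ with data $(0,1)$ at $1/k$, and normalize the solution so that $p_k(1)=1$. Then $p_k$ is nondecreasing, $0\le p_k\le1$ and $0\le v_k\le y$. Along a subsequence $v_k(1)$ converges. Hence $(v_k,p_k)$ converges locally uniformly on $(0,1]$ to a solution $(v,p)$ with the same properties and $p(1)=1$. In particular $v=\int_0^xrp\ge p(0^+)y$, and
$$1\ge\int_0^1p'=\int_0^1cv.$$
Since $\int cy=\infty$, this forces $p(0^+)=0$. As $Pv=-cv$, statement (ii) fails. ∎

## 4. From unique continuation to approximate and null controllability

Throughout this section we assume (1.1), (1.3), $|B|\le b$ and $|D|\le c$.

Let $H=L^2(0,1;\mathbb C^n)$. Let $V$ be the space of absolutely continuous functions which vanish at both endpoints and have $\|v\|_V^2=\int a|v'|^2<\infty$. It is dense in $H$, since it contains $\phi\circ y$ for every $\phi\in C_c^1(0,A)$. The inequality $|v(x)-v(x')|^2\le|y(x)-y(x')|\,\|v\|_V^2$ shows that $V$ embeds compactly in $C([0,1])$. Hence, for every $\delta>0$,
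$$\|v\|_{L^\infty}\le\delta\|v\|_V+C_\delta\|v\|_H.\tag{4.1}$$

### 4.1. Well-posedness of (1.4)

After time reversal, the adjoint of (1.4) is the case $f=0$ of
$$Pv+\tilde B\,av_x+\tilde Dv=f,\qquad v(0,t)=v(1,t)=0,\tag{4.2}$$
where $\tilde B(x,t)=B(x,T-t)^*$ and $\tilde D(x,t)=D(x,T-t)^*$. In $H$ and $V$ norms, $v(t)$ stands for $v(\cdot,t)$. The notation $p(0)$ always means the flux at $x=0$.

**Theorem 4.1.** *For $v_0\in V$ and $f\in\mathcal F(0,T)$, problem (4.2) has a unique solution in $\mathcal X(0,T)\cap C([0,T];H)$ with initial value $v_0$. It satisfies*
$$\|v\|_{\mathcal X(0,T)}+\max_t\|v(t)\|_H\le C\big(\|v_0\|_V+\|f\|_{\mathcal F(0,T)}\big),$$
*where $C$ depends only on $a,b,c$ and an upper bound for $T$.*

*Proof.* We have $\mathcal F\subset L^2(0,T;V')$. If $v\in\mathcal X$, $v(1,\cdot)=0$ and $Pv\in\mathcal F$, then $v\in L^2(0,T;V)$, and integration by parts in $x$ shows that $v$ is a variational solution. Thus $v$ is continuous in $H$ and satisfies the energy identity.

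Suppose first that $\tilde B=\tilde D=0$. Uniqueness follows from the energy identity. If $f=0$, the spectral theorem gives a solution with $\|v_t\|_{L^2(Q)}\le\|v_0\|_V$. Since $p_x=v_t$ and $\int_0^1rp\,dx=0$, this gives the bound in $\mathcal X$.

If $v_0=0$, extend $f$ by zero and take the Fourier transform in time. Solve with the kernel (2.14) on $[0,1]$, now using $(u_-,p_-)(0)=(0,1)$. By (2.2), $W=u_-(1)\neq0$. Monotonicity and (2.13) bound the flux component of the kernel by $1$. Therefore
$$|\hat p(x,\xi)|\le\int_0^1|\hat f(x',\xi)|\,dx'.$$
Minkowski's inequality and dominated convergence give a solution $v\in\mathcal X(\mathbb R)$ with $\|v\|_{\mathcal X}\le\|f\|_{\mathcal F}$. On $(-\infty,0)$, the function $\|v(t)\|_H$ is nonincreasing and square integrable, so it vanishes.

For this last solution, put $\mathcal Kf=\tilde Bp+\tilde Dv$. The operator $\mathcal K$ is bounded and causal on $\mathcal F(0,T)$. Let $I$ have length $h$, and suppose that $f$ vanishes before $I$. The energy identity first gives $\max_I\|v\|_H+\|v\|_{L^2(I;V)}\le C\|f\|_{\mathcal F(I)}$. With (4.1), it then gives
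$$\|v\|_{L^2(I;V)}^2\le\|f\|_{\mathcal F(I)}\|v\|_{L^2(I;L^\infty)}\le C(\delta+C_\delta\sqrt h)\|f\|_{\mathcal F(I)}^2.$$
Set $q=b+r\int_x^1c\in L^1(0,1)$. Then
$$\|\mathcal Kf\|_{\mathcal F(I)}\le\int_0^1q\|p\|\,dx\le\|(q-Lr)_+\|_{L^1}\|f\|_{\mathcal F(I)}+L\sqrt A\,\|v\|_{L^2(I;V)}.$$
Choosing $L$, $\delta$ and $h$ in this order makes the right-hand side at most $\frac12\|f\|_{\mathcal F(I)}$. Thus $\mathrm{Id}+\mathcal K$ can be inverted on successive intervals of length $h$. This reduces (4.2) to the case already treated. ∎

For $u_0\in H$ and $g\in L^2(0,T;\mathbb C^n)$, we define the solution of (1.4) by transposition. Its final state is the element $u(T)$ of the antidual $V'$ given by
$$(u(T),v_0)=(u_0,v(T))_H+\int_0^Tg(t)\cdot\overline{p(0,T-t)}\,dt,\qquad v_0\in V,\tag{4.3}$$
where $v$ solves (4.2) with $f=0$. States at earlier times are defined in the same way. For regular solutions, (4.3) is the usual integration by parts formula.

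We record a consequence of Theorem 4.1. Let $v\in\mathcal X(0,T)\cap C([0,T];H)$ solve (4.2) with $f=0$, and let $(t',t'+h)\subset(0,T)$. Multiply $v$ by the function of time which rises linearly from $0$ to $1$ on this interval and is constant on either side. Theorem 4.1 gives
$$\|v\|_{\mathcal X(t'+h,T)}+\max_{[t'+h,T]}\|v\|_H\le\frac Ch\|v\|_{L^2((0,1)\times(t',t'+h))}.\tag{4.4}$$

### 4.2. Approximate controllability

**Theorem 4.2.** *For all $T>0$ and $u_0\in H$, the final states of (1.4) with $g\in C_c^\infty(0,T;\mathbb C^n)$ are dense in $V'$. If in addition $\sqrt a\,b\in L^2(0,1)$, they belong to $H$ and are dense in $H$.*

The additional assumption covers every bounded drift $aB$, since one may then take $b=C/a$.

*Proof.* By (4.3), an element $v_0\in V$ annihilating all the states reached from $0$ has $p(0)=0$. Theorem 3.1 gives $v\equiv0$, so $v_0=0$. This proves density in $V'$.

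If $\sqrt a\,b\in L^2$, then for every $L>0$,
$$\int_0^1\big(b|p||v|+c|v|^2\big)\le\|\sqrt a\,b\|_{L^2}\|v\|_V\|v\|_{L^\infty}+\|(c-L)_+y\|_{L^1}\|v\|_V^2+L\|v\|_H^2.$$
By (4.1), the energy identity and Gronwall's lemma, $\max_t\|v(t)\|_H\le C_T\|v_0\|_H$. In view of (4.4), the solution map extends continuously from $H$ to $C([0,T];H)\cap\mathcal X(h,T)$ for every $h>0$. Since $g$ vanishes near $T$, formula (4.3) extends to $v_0\in H$, and so $u(T)\in H$. The orthogonality argument can now be repeated in $H$, applying Theorem 3.1 on each interval $(h,T)$. ∎

### 4.3. Null controllability

**Theorem 4.3.** *For all $T>0$ and $u_0\in H$ there is a control $g\in L^2(0,T;\mathbb C^n)$ such that the solution of (1.4) has $u(T)=0$ and*
$$\|g\|_{L^2(0,T)}\le Ce^{C/T^2}\|u_0\|_H.$$
*If $b,c\in L^2(0,1)$, then $e^{C/T^2}$ can be replaced by $e^{C/T}$. The constant $C$ depends only on $a,b,c$.*

The second assertion requires a time-dependent weight.

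**Lemma 4.4.** *There are constants $K_0,C_2$, depending only on $a$, with the following property. For $K\ge K_0$, $s\ge1$ and $\ell=K/(16s)$, equation (2.10) has a solution on $[0,1]\times[-\ell,\ell]$ which satisfies the assumptions of Lemma 2.6 and*
$$|M-m|\le\frac{m_2}2,\qquad0\le\Omega\le4s^2,\qquad\Big|\log|\Psi|-\frac{Ks}{512}\frac{t^2}{\ell^2}\Big|\le C_2s.\tag{4.5}$$

*Proof.* Keeping $\omega$ as in (2.3), solve
$$\psi_\zeta'=r\chi_\zeta,\qquad\chi_\zeta'=(i\omega+s^2\zeta)\psi_\zeta$$
with the same initial data. The solution is holomorphic in $\zeta$. For $|\zeta|<1$, the function $\operatorname{Im}\chi_\zeta\bar\psi_\zeta$ is nondecreasing in $x$. Hence $\psi_\zeta\ne0$, and $m_\zeta=\chi_\zeta/\psi_\zeta$ has positive imaginary part. The Schwarz lemma gives
$$|m_\zeta-m|\le4|\zeta|m_2\qquad\text{for }|\zeta|\le1/2.$$
For fixed $x$, write $\psi_\zeta=\psi e^{s\Gamma(\zeta)}$ with $\Gamma(0)=0$. Gronwall's lemma and $R\ge1$ give $\operatorname{Re}\Gamma\le C$ on the unit disc. By the Borel–Carathéodory inequality, $\Gamma,\Gamma',\Gamma''$ are bounded on $|\zeta|\le1/2$, uniformly in $x$ and $s$. Define
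$$\Psi(x,t)=\sqrt{\frac{Ks}{2\pi}}\int_{-1/4}^{1/4}\psi_\zeta(x)\,e^{s^2\zeta t-Ks\zeta^2/2}\,d\zeta.$$
This solves (2.10). The integrand equals $\psi e^{Ks\Phi}$, where
$$\Phi(\zeta)=\tau\zeta-\frac{\zeta^2}2+\frac{\Gamma(\zeta)}K,\qquad\tau=\frac{st}K\in\Big[-\frac1{16},\frac1{16}\Big].$$
For large $K$, the contraction principle gives a critical point $\zeta_*=\tau+O(1/K)$ of $\Phi$, and
$$\Phi(\zeta_*)=\frac{\tau^2}2+O(1/K),\qquad\Phi(\zeta)-\Phi(\zeta_*)=-\frac{(\zeta-\zeta_*)^2}2\big(1+O(1/K)\big).$$
Move the path to the horizontal segment through $\zeta_*$. The two vertical connecting segments have length $O(1/K)$, and $\operatorname{Re}(\Phi-\Phi(\zeta_*))\le-1/100$ on them. On the horizontal segment, substitute $\zeta=\zeta_*+\eta/\sqrt{Ks}$. For any holomorphic $\Xi$ bounded by $2$ on $|\zeta|\le1/2$, we obtain
$$\sqrt{\frac{Ks}{2\pi}}\int_{-1/4}^{1/4}\Xi\,e^{Ks\Phi}\,d\zeta=e^{Ks\Phi(\zeta_*)}\big(\Xi(\zeta_*)+O(K^{-1/2})\big),$$
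uniformly in $x,\tau,s$ and $\Xi$.

The choice $\Xi=1$ gives the last bound in (4.5). The choice $\Xi=\zeta$ gives $|\Psi_t/\Psi|\le s^2$, hence the second. The choice $\Xi=(m_\zeta-m)/m_2$ gives the first. ∎

*Proof of Theorem 4.3.* By (4.3) and the Hahn–Banach theorem, it suffices to bound $\|v(T)\|_H$ by the stated constant times $\mathcal O:=\|p(0)\|_{L^2(0,T)}$. We do this for every solution $v\in\mathcal X(0,T)\cap C([0,T];H)$ of (4.2) with $f=0$. Restricting to the last unit time interval, we may assume $T\le1$. Put
$$\mu(t)=\max_{[t,T]}\|v\|_H.$$

*The general case.* For $0<t\le T$, apply Corollary 2.5 with $I=(t/2,t)$, $h=t/6$ and $s=K/t^2$, where $K$ is large. Then $\sigma h=\varepsilon_0\sqrt K\,s/6$. Using (4.4) on $I_h$, we get
$$\mu(t)\le e^{C_1s}\big(\mathcal O+e^{-\varepsilon_0\sqrt K\,s/6}\mu(t/2)\big),$$
with $C_1$ independent of $K$. Fix $K$ so large that also $\varepsilon_0\sqrt K/6\ge7C_1$, and put $\Lambda=C_1K$. Then
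$$e^{-2\Lambda/t^2}\mu(t)\le e^{-\Lambda/t^2}\mathcal O+e^{-2\Lambda/(t/2)^2}\mu(t/2).$$
Sum over $t=2^{-j}T$, $j\ge0$. Since $\mu$ is bounded, this gives $\mu(T)\le Ce^{2\Lambda/T^2}\mathcal O$.

*The case $b,c\in L^2$.* Take $\gamma_0$ proportional to $1+b^2+c^2$. Given $0<t\le T$, use Lemma 4.4 with $s=K/(4t)$, so that $\ell=t/4$. Translate time so that $(t/2,t)$ becomes $(-\ell,\ell)$. Choose $k\in C_c^\infty(-\ell,\ell)$ with $0\le k\le1$, $k=1$ on $[-3\ell/4,3\ell/4]$, and $|k'|\le8/\ell$.

Now $P(kv)\in L^2$. Apply Lemma 2.6 to time mollifications of $kv$, integrate, and pass to the limit. At both spatial endpoints $E=-\Omega|z|^2$, and $M_2(0,\cdot)=s$. Hence
$$s^2\iint\gamma(|w|^2+|z|^2)\le\iint\frac{|kPv|^2+|k'v|^2}{M_2|\Psi|^2}+4\int\frac{|kp|^2}{|\Psi|^2}\Big|_{x=0}.$$
By (4.5) and (2.6),
$$\frac{1+|M|^2}{M_2}\le8\,\frac{R^2+S^2}J=o(s^2)\quad\text{as }s\to\infty,$$
uniformly in $K$. Moreover, (1.2) gives
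$$\frac{|kPv|^2}{M_2|\Psi|^2}\le(b^2+c^2)\,\frac{1+|M|^2}{M_2}\,(|w|^2+|z|^2).$$
Since $s\ge K/4$, this term is absorbed when $K$ is large. We are left with
$$\|kv/\Psi\|_{L^2}\le C\big(\|(kp/\Psi)(0)\|+\|k'v/\Psi\|_{L^2}\big).$$
Put $\Theta=Ks/512$. By (4.5), and by (4.4) on $(-\ell/4,\ell/4)$,
$$\mu(t)\le e^{C_3s}\big(e^{\Theta/16}\mathcal O+e^{-\Theta/2}\mu(t/2)\big),$$
with $C_3$ independent of $K$. Fix $K$ so large that also $C_3s\le\Theta/16$. Then $\Theta/8=\Lambda/t$ for a constant $\Lambda$, and
$$e^{-2\Lambda/t}\mu(t)\le e^{-\Lambda/t}\mathcal O+e^{-2\Lambda/(t/2)}\mu(t/2).$$
Summing as before gives $\mu(T)\le Ce^{2\Lambda/T}\mathcal O$. ∎

**Remark 4.5.** The order $e^{C/T}$ cannot be improved, even for the heat equation [10]. We do not know whether it holds under (1.3) alone. The necessity of (1.3) in Theorem 3.1 concerns the whole class (1.2); we do not claim that it is necessary for the controllability of an individual system.
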